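# Which multiplication tables have a large margin? Case studies in groups and Latin squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin maximization explains why quadratic networks trained on group operations learn Fourier features and irreducible representations (Morwani et al., 2023). That explanation runs from algebraic structure to margin. This paper asks the converse: if a table of order $n$ has margin of order $n^{-3/2}$, as modular addition does, what must the table be? For groups we give a complete answer. Up to bounded index and isoclinism, they are exactly the error-correcting codes over a fixed finite nilpotent group. Such groups can be far from abelian. Their margin can exceed that of every network with one-hot logits by a factor of order $n^{1/4-\varepsilon}$, and the exponent $1/4$ is optimal. For general Latin squares, a nearly optimal margin forces near-associativity, while a margin of the optimal order does not. Fitting the one-hot labels at the same norm, even weakly, forces a constant amount of both associativity and commutativity.

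## 1 Introduction

Multiplication tables are among the few tasks on which trained networks are understood in detail. Networks add modulo a prime using sinusoids (Nanda et al., 2023), and they compose group elements using irreducible representations (Chughtai et al., 2023). A common explanation is that algebraic structure lets the network classify every entry with small weights. It is much less clear which structures have this effect.

**Morwani et al.'s margin formula.** Morwani et al. (2023) computed the maximum $L_{2,3}$ margin $\gamma^*$ of one-hidden-layer quadratic networks in two cases. For addition modulo a prime $n$, it has order $n^{-3/2}$. For a group $G$ of order $n$ whose irreducible representations $\rho$ are real and satisfy a sign condition, it is

$$\gamma^*=\frac{2}{(3n)^{3/2}\,S(G)},\qquad S(G)=\frac1n\sum_{\rho\ne1}d_\rho^{5/2},$$

where $d_\rho$ is the dimension of $\rho$. Since $\sum_\rho d_\rho^2=n$, the formula suggests that a group matches modular addition only if most of its regular representation consists of small irreducibles. However, the sign condition is restrictive. This leaves a question that we have not found in the literature: *which tables have a margin within a constant factor of that of modular addition?*

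**Our Contributions.**

- We classify the groups with this property. The main step shows that a large margin forces a nilpotent subgroup of bounded index and bounded class.
- We show that every nilpotency class occurs, and that outside its hypotheses the formula above can be too small by a factor of order $n^{1/4-\varepsilon}$.
- We prove converse results for arbitrary Latin squares. They separate what a large margin implies about a table from what a small squared loss implies.

**Informal Theorem (Groups with large margin).** *A family of finite groups has margin $\Omega(n^{-3/2})$ if and only if each member has a subgroup of bounded index with the same commutator structure as a code of constant relative distance over one fixed finite nilpotent group.*

Besides Morwani et al., the closest works are Huh et al. (2025) and Gu et al. (2026). In a matrix factorization model, Huh et al. show that a Latin square attains the least possible complexity exactly when it is a relabeled group. All groups tie in their model, and their gap for other tables depends on $n$. Gu et al. construct ReLU networks of small norm for every abelian group and deduce generalization. Neither describes the tables that come within a constant factor of the optimum. Appendix A discusses other work.

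**Paper organization:** Section 2 fixes notation and Section 3 gives the general lemmas. Section 4 contains the classification, Section 5 the nilpotent examples, and Section 6 the results on Latin squares. Section 7 lists what remains open. Full proofs are in the Appendix.

## 2 Preliminaries

A *Latin square* $L$ is a set of size $n\ge2$ with an operation $\circ$ that is bijective in each argument. A network $\theta=\{u_i,v_i,w_i\}_i$, of any finite width, has weights $u_i,v_i,w_i\in\mathbb R^L$. Its logits and norm are

$$f(a,b)[c]=\sum_i\big(u_i(a)+v_i(b)\big)^2w_i(c),\qquad \|\theta\|_{2,3}^3=\sum_i\big(\|u_i\|_2^2+\|v_i\|_2^2+\|w_i\|_2^2\big)^{3/2}.$$

Its margin $h(\theta)$ is the minimum of $f(a,b)[a\circ b]-f(a,b)[c]$ over all $a,b$ and all $c\neq a\circ b$. We normalize by setting

$$\operatorname{cost}(\theta)=\frac{2\|\theta\|_{2,3}^3}{(3n)^{3/2}},\qquad \kappa(L)=\sup_{\theta\neq0}\frac{h(\theta)}{\operatorname{cost}(\theta)}=\frac{(3n)^{3/2}}2\,\gamma^*(L).$$

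Costs add when networks are added, and they scale linearly with the output. In these units, Morwani et al. prove that $\kappa(\mathbb Z_p)=p/(\sqrt2(p-1))$ for odd primes $p$, and that $\kappa(G)=1/S(G)$ under their hypotheses.

A network is *one-hot* if $f(a,b)[c]=\lambda\mathbf 1[c=a\circ b]+F(a,b)$ for some $\lambda>0$ and some function $F$. The optimal networks of Morwani et al. have this form. We write $\kappa_1(L)$ for the supremum above restricted to one-hot networks.

A norm without a subscript is an average: $\|u\|=(\mathbb E|u|^2)^{1/2}$. All tables are finite, and representations are complex and unitary. We write $G'$ for the commutator subgroup, $Z(G)$ for the center, and $1=Z_0\le Z_1\le\cdots$ for the upper central series. A group is nilpotent of class at most $c$ if it equals $Z_c$.

## 3 Theoretical Approach

The first lemma compares networks with sums of rank-one tensors.

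**Lemma 1.** *Every network satisfies $\sum_i2\|u_i\|\|v_i\|\|w_i\|\le\operatorname{cost}(\theta)$. For real $u,v,w$, the logits $u(a)v(b)w(c)$ can be computed at cost $\|u\|\|v\|\|w\|$. For complex $u,v,w$, their real part can be computed at cost at most $\sqrt2\|u\|\|v\|\|w\|$.*

### 3.1 Groups

For a representation $\rho$, put $\ell_\rho(g)=1-\operatorname{Re}\operatorname{tr}\rho(g)/d_\rho$. This lies in $[0,2]$ and vanishes exactly on $\ker\rho$. Define

$$\beta(G)=\max_\mu\ \min_{g\ne1}\ \mathbb E_{\rho\sim\mu}\frac{\ell_\rho(g)}{\sqrt{d_\rho}},$$

where $\mu$ ranges over distributions on the irreducible representations.

A *random constituent* of a representation is an irreducible summand chosen with probability proportional to its dimension. Passing to one preserves the mean of $\ell$ and does not increase the dimension. We may therefore use reducible representations to bound $\beta$ from below.

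**Lemma 2.** *For every group of order $n\geq2$,*

$$\frac{\beta(G)}{\sqrt2}\le\kappa(G)\le\beta(G),\qquad \frac1{\sqrt2\,S(G)}\le\kappa_1(G)\le\frac1{S(G)}.$$

*In particular, $n^{-1/4}/\sqrt2\le\kappa_1(G)\le\kappa(G)\le2$.*

This is the class-weighted duality argument of Morwani et al. Accepting a factor $\sqrt2$ removes their hypotheses.

### 3.2 Codes

Let $P$ be a Latin square. A *$\delta$-code over $P$* is a subset of some power $P^m$ that is closed under the coordinatewise operation, and whose distinct elements differ in at least $\delta m$ coordinates. There is no condition on its rate. A code is itself a Latin square, and it is a group if $P$ is.

**Lemma 3.** *Every $\delta$-code $L$ over $P$ with at least two elements has $\kappa(L)\ge\delta/|P|$.*

### 3.3 Blueprint for the case studies

1. By Lemma 2, a large margin supplies a random representation of bounded dimension that detects each nonidentity element with constant probability. We turn this into a code over a nilpotent group.
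2. By Lemma 3, codes that are closed under nonlinear operations supply examples.
3. Latin squares have no representation theory to use. We test the network against small configurations of cells instead.

## 4 Finite Groups with Large Margin

Groups $N$ and $H$ are *isoclinic* (Hall, 1940) if there are isomorphisms $N/Z(N)\to H/Z(H)$ and $N'\to H'$ that carry the commutator map of $N$ to that of $H$. For example, all abelian groups are isoclinic to the trivial group.

**Theorem 4.** *For a family $\mathcal G$ of nontrivial finite groups, the following are equivalent.*

1. *$\inf_{G\in\mathcal G}\kappa(G)>0$, that is, $\gamma^*(G)=\Omega(|G|^{-3/2})$.*
2. *There are a finite nilpotent group $P$ and constants $I,\delta>0$ such that every $G\in\mathcal G$ has a subgroup of index at most $I$ that is isoclinic to a $\delta$-code over $P$.*

The main step is the following quantitative statement.

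**Theorem 5.** *Let $0<\kappa_0\le1$. If $\kappa(G)\ge\kappa_0$, then $G$ has a nilpotent subgroup whose index and class are both at most $\exp\big(O(\kappa_0^{-2}\log(2/\kappa_0))\big)$.*

*Proof outline.* By Jordan's theorem, each small representation is abelian on a subgroup of bounded index. There may be unboundedly many of these subgroups, so we cannot intersect them. We minimize a potential to find a subgroup $N$ in which no proper subgroup contains many of them. A random commutator in $N$ is then detected by noticeably fewer representations than the original element. Since this can happen only boundedly often, the upper central series of $N$ reaches $N$ in boundedly many steps. Both theorems are proved in Appendix C. ∎

Thus dihedral groups match modular addition up to a constant, while $\kappa\to0$ along the symmetric groups and the nonabelian simple groups.

The exponential bound on the index cannot be made polynomial. Using the two-dimensional representation of a random factor gives $\kappa(S_3^k)\ge1/(2k)$. Every nilpotent subgroup of $S_3^k$ has index at least $2^k$, because each of its projections has order at most $3$.

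Nilpotence alone is not sufficient. In an extraspecial $2$-group, the only irreducible representation that detects the central involution has dimension $\sqrt{n/2}$. Hence $\kappa=O(n^{-1/4})$.

## 5 Nilpotent Groups from Codes

The formula $1/S(G)$ suggests that "nilpotent" could be replaced by something close to "abelian". The next theorem shows that it cannot.

**Theorem 6.**

1. *For each $c\ge1$ there are groups $H_m$, $m\ge c$, with $\inf_m\kappa(H_m)>0$, such that every subgroup of $H_m$ of index at most $2^{m-c}$ has nilpotency class exactly $c$.*
2. *For each $\varepsilon>0$ there are groups of class $2$ and arbitrarily large order $n$ with $\kappa(G)\ge c_\varepsilon>0$ and*
$$\kappa_1(G)\le 1/S(G)\le2n^{-1/4+\varepsilon}.$$

Lemma 2 gives $\kappa/\kappa_1\le2\sqrt2\,n^{1/4}$ for every group, so the exponent in part 2 is optimal. These groups are, up to a constant, as easy to classify as any group. They are also almost as hard as any group to fit with one-hot logits.

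Part 1 uses Reed–Muller codes, and part 2 uses Heisenberg groups over algebraic-geometry codes. The proofs are in Appendix D.

## 6 Latin Squares

### 6.1 Brief Background and Notation

Relabeling rows, columns and symbols does not change $\kappa$. We need measures of associativity and commutativity with the same invariance.

Choose $a_1,a_2,b_1,b_2,a_3$ uniformly and independently. Define $b_3,a_4,b_4$ by

$$a_3\circ b_3=a_1\circ b_1,\qquad a_4\circ b_3=a_2\circ b_1,\qquad a_3\circ b_4=a_1\circ b_2.$$

Let $Q(L)=\Pr[a_4\circ b_4=a_2\circ b_2]$. By Brandt's quadrangle criterion, $Q(L)=1$ exactly when $L$ is a relabeled group. A random Latin square typically has $Q=(4+o(1))/n$ (Kwan et al., 2022).

Next, join cells $(a,b)$ and $(a',b')$ when $a\circ b'=a'\circ b$. This gives an $n$-regular graph with loops. Let $C(L)$ be the probability that a three-step random walk from a uniform cell ends at a neighbor of its starting cell.

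In a group, a step has the form $(a,b)\mapsto(ag,gb)$. The event is then $g_1g_2g_3=g_3g_2g_1$, which says that $g_1g_2$ commutes with $g_3g_2$. So $C(G)$ is the probability that two random elements commute.

### 6.2 The Main Results

**Theorem 7.**

1. *Every Latin square satisfies*
$$\kappa(L)\le\Big(1-\frac1n+\frac{1-Q(L)}{600}\Big)^{-1}.$$
2. *There are Latin squares of arbitrarily large order with $\kappa(L)$ at least a positive absolute constant and $Q(L)\le3n^{-1/6}$.*

The formula of Morwani et al. gives $\kappa(\mathbb Z_2^k)=n/(n-1)$, so part 1 is attained. A margin within a factor $1-\varepsilon$ of this value forces $Q\ge1-O(\varepsilon)$, uniformly in $n$. By part 2, a margin within a constant factor allows $Q$ to be polynomially small.

Squared loss behaves differently. Below, $e_c$ is the one-hot vector of $c$, so the zero network has loss $1$.

**Theorem 8.** *Let $K\ge1$ and $0<\eta\le1$. If a network of cost at most $K$ has $\mathbb E_{a,b}\|f(a,b)-e_{a\circ b}\|_2^2\le1-\eta$, then*

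$$\min\{Q(L),C(L)\}\ge\frac\eta2\Big(\frac\eta{4K}\Big)^8.$$

This yields a hidden group, through Theorem 1.9 of Gowers and Long (2019). That theorem says that if $Q(L)\ge\epsilon$, then for every integer $k\ge1$ there are a group with a bi-invariant metric and maps $\phi,\psi,\omega$ from $L$ into it, with $1$-separated images, such that $\operatorname{dist}(\phi(a)\psi(b),\omega(a\circ b))\le1/k$ on at least a fraction $\epsilon^{k^{25k}}$ of the cells.

So any constant reduction of the loss at bounded cost makes a constant fraction of the table an approximate group law. Theorems 7 and 8 are proved in Appendix E.

## 7 Discussion

Margin maximization rewards groups in which every error can be detected by a small random representation. Theorem 4 identifies these groups. Our results concern optimal networks of unrestricted width, and they make no claim about training dynamics.

Three questions remain open. We do not know the correct power of $1/\kappa_0$ in the logarithm of the index in Theorem 5, which lies between $1$ and $2$. We have not classified the nonassociative Latin squares with large margin. Finally, we do not know whether the hypothesis of Theorem 8 forces exact agreement with an abelian group on a constant fraction of cells.

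## References

- B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.
- M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. JCSS 47, 1993.
- D. Chudnovsky, G. Chudnovsky. Algebraic complexities and algebraic curves over finite fields. J. Complexity 4, 1988.
- B. Chughtai, L. Chan, N. Nanda. A toy model of universality. arXiv:2302.03025, 2023.
- M. Collins. On Jordan's theorem for complex linear groups. J. Group Theory 10, 2007.
- S. Eberhard, F. Manners, R. Mrazović. Transversals in quasirandom latin squares. Proc. LMS 127, 2023.
- G. D. Forney. On the Hamming distance properties of group codes. IEEE Trans. Inf. Theory 38, 1992.
- A. Garcia, H. Stichtenoth. A tower of Artin–Schreier extensions of function fields attaining the Drinfeld–Vladut bound. Invent. Math. 121, 1995.
- W. T. Gowers. Quasirandom groups. Combin. Probab. Comput. 17, 2008.
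- W. T. Gowers, J. Long. Partial associativity and rough approximate groups. arXiv:1904.08732, 2019.
- Z. Gu et al. Mapping the solution-set structure of grokking on Latin squares. arXiv:2610.35036, 2026.
- P. Hall. The classification of prime-power groups. J. Reine Angew. Math. 182, 1940.
- J. He et al. Neural networks provably learn spectral representations for group composition. arXiv:2606.02993, 2026.
- D. Huh, L. Horesh, H. Jeong. Functional compression as Occam's razor. arXiv:2511.23152, 2025.
- M. Kwan, A. Sah, M. Sawhney, M. Simkin. Substructures in Latin squares. arXiv:2202.05088, 2022.
- G. L. Marchetti et al. Sequential group composition. arXiv:2602.03655, 2026.
- D. Morwani, B. Edelman, C.-A. Oncescu, R. Zhao, S. Kakade. Feature emergence via margin maximization. arXiv:2311.07568, 2023.
- N. Nanda et al. Progress measures for grokking via mechanistic interpretability. ICLR, 2023.

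# Appendix

## A Further Related Work

**Learning group operations.** Marchetti et al. (2026) and He et al. (2026) study how training selects irreducible representations of a given finite group. They do not infer the structure of the group from its margin. The factor $d_\rho^{-1/2}$ in Lemma 2 appears in Morwani et al. and Marchetti et al., and earlier in the mixing inequality of Gowers (2008).

**Groups and codes.** Forney (1992) used commutators to limit the distance of certain nonabelian group codes. Theorem 5 combines that idea with Jordan's theorem and a potential function. The transfer of representations between isoclinic groups in Appendix C is standard. The use of curves to multiply codewords goes back to Chudnovsky and Chudnovsky (1988).

**Latin squares.** Part 1 of Theorem 7 is in the spirit of linearity testing (Blum et al., 1993). The matrices in the proof of Theorem 8 resemble the tensor unfoldings of Barak and Moitra (2016). Eberhard et al. (2023) use a related operator on cells to define quasirandom Latin squares.

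## B Proofs for the Theoretical Approach

**Proof of Lemma 1.** The first claim is the AM–GM inequality for each neuron. It is an equality when the three norms agree.

Given nonzero real $u,v,w$, rescale them to have equal norms without changing their product. The neurons $s(u,v,w)$ and $s(u,-v,-w)$ with $4s^3=1$ output $uvw$. Their total cost is $\|u\|\|v\|\|w\|$.

In the complex case, let subscripts $1$ and $2$ denote real and imaginary parts. Then

$$\operatorname{Re}(uvw)=(u_1v_1-u_2v_2)w_1-(u_1v_2+u_2v_1)w_2.$$

By Cauchy–Schwarz, the four terms cost at most $\|u\|\|v\|(\|w_1\|+\|w_2\|)\le\sqrt2\|u\|\|v\|\|w\|$. ∎

**Proof of Lemma 2.** Write $\hat u_\rho=\mathbb E_au(a)\rho(a)$, so that $\|u\|^2=\sum_\rho d_\rho\|\hat u_\rho\|_F^2$. Since $|\operatorname{tr}(XYZ^*)|\le\|X\|_F\|Y\|_F\|Z\|_F$, we have

$$\sum_\rho d_\rho^{3/2}\,\big|\operatorname{tr}(\hat u_\rho\hat v_\rho\hat w_\rho^*)\big|\le\|u\|\|v\|\|w\|.\tag{1}$$

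*Upper bound on $\kappa$.* The minimax theorem gives a distribution $\tau$ on $G\setminus\{1\}$ with $\mathbb E_\tau\ell_\rho\le\beta\sqrt{d_\rho}$ for all irreducible $\rho$. Averaging $\tau$ under conjugation and inversion preserves these inequalities. Schur's lemma then gives $\mathbb E_\tau\rho(g)=(1-\mathbb E_\tau\ell_\rho)\mathrm{Id}$.

For uniform $a,b$ and independent $g\sim\tau$,

$$h(\theta)\le\mathbb E\big[f(a,b)[ab]-f(a,b)[abg]\big].$$

Given $a$ alone, or $b$ alone, both $ab$ and $abg$ are uniform. So the terms $u^2w$ and $v^2w$ of a neuron contribute zero. By Fourier inversion and (1), its cross term contributes

$$2\sum_\rho d_\rho(\mathbb E_\tau\ell_\rho)\operatorname{tr}(\hat u_\rho\hat v_\rho\hat w_\rho^*)\le2\beta\|u\|\|v\|\|w\|.$$

Lemma 1 now gives $\kappa\le\beta$.

*Lower bounds.* We have

$$\operatorname{tr}\rho(abc^{-1})=\sum_{i,j,k}\rho_{ij}(a)\rho_{jk}(b)\overline{\rho_{ik}(c)},$$

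and each matrix entry has norm $d_\rho^{-1/2}$. So the real part of this function costs at most $\sqrt2\,d_\rho^{3/2}$.

For an optimal $\mu$, the logits $\mathbb E_\mu d_\rho^{-3/2}\operatorname{Re}\operatorname{tr}\rho(abc^{-1})$ have margin $\beta$ and cost at most $\sqrt2$. Likewise,

$$\mathbf 1[c=ab]-\frac1n=\frac1n\sum_{\rho\ne1}d_\rho\operatorname{Re}\operatorname{tr}\rho(abc^{-1})$$

costs at most $\sqrt2S(G)$.

*Upper bound on $\kappa_1$.* Let $\Psi(a,b,c)=\sum_{\rho\ne1}d_\rho^{3/2}\operatorname{tr}\rho(abc^{-1})$. It has mean zero in each variable separately, so it is orthogonal to every function of only two variables. By (1) and Lemma 1, $|\mathbb E_{a,b,c}f\Psi|\le\operatorname{cost}(\theta)$. For a one-hot network of margin $\lambda$, the left side equals $\lambda S(G)$.

Finally, $\beta\le2$ and $S(G)\le\max_\rho\sqrt{d_\rho}\le n^{1/4}$. ∎

**Proof of Lemma 3.** Use the logits

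$$\frac1m\sum_{i=1}^m\ \sum_{x,y\in P}\mathbf 1[a_i=x]\,\mathbf 1[b_i=y]\,\mathbf 1[c_i=x\circ y].$$

They equal $1$ at $c=a\circ b$ and are at most $1-\delta$ elsewhere. By Lemma 1, the inner sum costs at most $\big(\sum_x\Pr[a_i=x]^{1/2}\big)^2\le|P|$. ∎

## C Proofs for Finite Groups with Large Margin

We use Jordan's theorem: every finite subgroup of $U(d)$ has an abelian normal subgroup of index at most $J(d)$, for a nondecreasing function $J$. Collins (2007) shows that $J(d)=(d+1)!$ works for $d\ge71$. Hence we may take $\log J(d)=O(d\log 2d)$. Only the explicit bounds need this estimate.

### C.1 Proof of Theorem 5

*Step 1: discarding large representations.* Let $\mu$ attain $\beta(G)\ge\kappa_0$. Put $D=16/\kappa_0^2$ and $\delta=\kappa_0/4$. Representations of dimension above $D$ contribute at most $2/\sqrt D=\kappa_0/2$ to the expectation defining $\beta$. Therefore

$$\sum_{d_\rho\le D}\mu(\rho)\frac{\ell_\rho(g)}{\sqrt{d_\rho}}\ge\frac{\kappa_0}2\qquad(g\ne1).\tag{2}$$

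Define $\nu(\rho)=\mu(\rho)/\sqrt{d_\rho}$ for $d_\rho\le D$, and discard the other representations. The total mass of $\nu$ is at most $1$. Since $\ell_\rho\le2$,

$$\nu\{\rho:g\notin\ker\rho\}\ge\delta\qquad(g\ne1).\tag{3}$$

Jordan's theorem gives normal subgroups $B_\rho\supseteq\ker\rho$ of $G$ such that $B_\rho/\ker\rho$ is abelian and $|G:B_\rho|\le J(d_\rho)\le J:=J(\lfloor D\rfloor)$.

*Step 2: choosing the subgroup.* For $N\le G$, put

$$\Phi(N)=\sum_\rho\nu(\rho)\log|N:N\cap B_\rho|+\frac\delta2\log|G:N|.$$

Choose $N$ of least order among the minimizers of $\Phi$. Then

$$\frac\delta2\log|G:N|\le\Phi(G)\le\max_{d\le D}\frac{\log J(d)}{\sqrt d}=O(\sqrt D\log 2D),$$

which is the stated bound on the index.

We claim that every proper subgroup $M<N$ satisfies

$$\nu\{\rho:N\cap B_\rho\subseteq M\}<\delta/2.\tag{4}$$

Indeed, $|M:M\cap B_\rho|\le|N:N\cap B_\rho|$ for every $\rho$. When $N\cap B_\rho\subseteq M$, the left side is smaller by exactly the factor $|N:M|$. If (4) failed, we would have $\Phi(M)\le\Phi(N)$, contradicting the choice of $N$.

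*Step 3: taking commutators.* Let $Z_j$ be the upper central series of $N$. For $g\in N$, define

$$s(g)=\nu\{\rho:g\notin B_\rho\}+\nu\{\rho:g\notin\ker\rho\}\in[0,2].$$

Suppose that $g\in N\setminus Z_j$ with $j\ge1$. The set $M=\{x\in N:[g,x]\in Z_{j-1}\}$ is the centralizer of $g$ modulo $Z_{j-1}$, so it is a proper subgroup. Choose $x$ uniformly from $N\setminus M$ and put $g'=[g,x]$. Then $g'\notin Z_{j-1}$. Every normal subgroup containing $g$ also contains $g'$, so no $\rho$ contributes more to $s(g')$ than to $s(g)$.

By (3) and (4), the representations with $g\notin\ker\rho$ and $N\cap B_\rho\not\subseteq M$ have $\nu$-mass at least $\delta/2$. Fix one of them. At least half of $N\cap B_\rho$ lies outside $M$, so $x\in B_\rho$ with probability at least $1/(2J)$.

On that event, $g'\in B_\rho$ by normality. If $g$ was already in $B_\rho$, then $g'\in\ker\rho$, because $B_\rho/\ker\rho$ is abelian. In both cases the contribution of $\rho$ falls by at least $\nu(\rho)$.

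Taking expectations, some $g'\in N\setminus Z_{j-1}$ has $s(g')\le s(g)-\delta/(4J)$. If $N\ne Z_c$, we can take this step $c$ times, which forces $c\le8J/\delta$. So $N$ is nilpotent of class at most $8J/\delta+1$. ∎

### C.2 Proof of Theorem 4: from margin to codes

Suppose that $\kappa(G)\ge\kappa_0$ throughout the family, where $0<\kappa_0\le1$. Take $N$ as above, of class at most $c$. In this subsection, "bounded" means bounded in terms of $\kappa_0$.

Draw $\rho\sim\mu$, replacing it by the trivial representation if $d_\rho>D$. Restrict it to $N$ and take a random constituent. By (2), each $g\ne1$ in $N$ lies outside the kernel with probability at least $\kappa_0/4$.

Approximate these probabilities by rationals. We obtain irreducible representations $\rho_1,\dots,\rho_m$ of $N$, with repetitions and with dimensions $d_i\le D$, such that each $g\ne1$ lies outside at least $\kappa_0m/5$ of their kernels.

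*Each image is bounded modulo scalars.* Let $R=\rho_i(N)$ and $d=d_i$. By Schur's lemma, $Z(R)$ is the group of scalars in $R$. If $x\in Z_2(R)$ and $y\in R$, then $[x,y]$ is a scalar of determinant $1$. Hence $[x^d,y]=[x,y]^d=1$, and so $x^d\in Z_1(R)$.

For $j\geq2$ and $x\in Z_{j+1}(R)$, we have $[x^d,y]\equiv[x,y]^d$ modulo $Z_{j-1}(R)$. Induction therefore gives $x^d\in Z_j(R)$. It follows that $R/Z(R)$ has exponent dividing $d^c$.

Diagonalize an abelian subgroup of $R$ of index at most $J$. Modulo scalars, it lies in the $d^c$-torsion of a torus of dimension $d-1$. Thus $|R:Z(R)|\le Jd^{c(d-1)}$.

*A finite alphabet.* Let $\mathbb T$ be the group of unit scalars, and put $P_i=\mathbb T\rho_i(N)\cap SU(d_i)$. This group is nilpotent and has bounded order $d\,|R:Z(R)|$. So all the $P_i$ embed in one finite nilpotent group $P_0$ that depends only on $\kappa_0$. For example, take the product of all the possible isomorphism types.

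Identify $N$ with its faithful image in $\prod_iU(d_i)$. Put

$$\Gamma=\mathbb T^mN,\qquad H=\Gamma\cap\prod_iSU(d_i)\le P_0^m.$$

Then $\Gamma=\mathbb T^mH$ as well. Since $\mathbb T^m$ is central, we have $N'=\Gamma'=H'$, and both $N/Z(N)$ and $H/Z(H)$ are canonically isomorphic to $\Gamma/Z(\Gamma)$. So $H$ is isoclinic to $N$. Each nonidentity element of $H'=N'$ is nontrivial in at least a fraction $\kappa_0/5$ of the coordinates.

Finally, let $e$ be the exponent of $P_0$, and put $P=P_0\times\mathbb Z_e$. Encode $h\in H$ by the symbols $(h_i,\lambda(h))$, indexed by $i\le m$ and $\lambda\in\operatorname{Hom}(H,\mathbb Z_e)$. If $h\notin H'$, at least half of the $\lambda$ are nonzero on $h$. This makes $H$ a $(\kappa_0/5)$-code over $P$. ∎

### C.3 Proof of Theorem 4: from codes to margin

Let $N\le G$ have index at most $I$ and be isoclinic to a $\delta$-code $H$ over $P$. We may assume $\delta\le1$. Let $\varphi:N'\to H'$ be the isomorphism given by the isoclinism.

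Apply the regular representation of $P$ to a random coordinate, and take a random constituent $\sigma$ of the resulting representation of $H$. Then $d_\sigma\le|P|$ and $\mathbb E\ell_\sigma(h)\ge\delta$ for $h\ne1$.

Let $E\le N\times H$ consist of the pairs whose central cosets correspond. The projection $E\to N$ is onto, with kernel $1\times Z(H)$. The subgroup $E'$ is the graph of $\varphi$, so this kernel embeds in $E/E'$. The scalar character by which $\sigma$ acts on $Z(H)$ therefore extends to a linear character $\lambda$ of $E$.

The representation $(x,h)\mapsto\lambda(x,h)^{-1}\sigma(h)$ is trivial on the kernel. It descends to a representation $\tilde\sigma$ of $N$, which equals $\sigma\circ\varphi$ on $N'$.

Let $\pi$ be $\tilde\sigma$ with probability $1/2$, and a uniform linear character of $N$ otherwise. A uniform linear character has $\mathbb E\ell(x)=1$ for $x\notin N'$. So $\mathbb E\ell_\pi(x)\ge\delta/2$ for every $x\ne1$.

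Now induce $\pi$ to $G$. By the induced character formula, $\ell_{\operatorname{Ind}\pi}(g)$ is an average over coset representatives $t$. The term for $t$ is $\ell_\pi(t^{-1}gt)$ if $t^{-1}gt\in N$, and is $1$ otherwise. Its expectation is thus at least $\delta/2$ for $g\ne1$. The induced representation has dimension at most $I|P|$, so Lemma 2 gives

$$\kappa(G)\ge\frac{\delta}{2\sqrt{2I|P|}}.\qquad∎$$

## D Proofs for Nilpotent Groups from Codes

### D.1 Proof of Theorem 6, part 1

Let $H_m$ consist of the upper unitriangular $(c+1)\times(c+1)$ matrices whose $(i,j)$ entry, for $i<j$, is a polynomial function $\mathbb F_2^m\to\mathbb F_2$ of degree at most $j-i$. This is a group of class at most $c$.

A nonzero polynomial function of degree at most $c$ is nonzero on at least a fraction $2^{-c}$ of the points. Evaluation at all points therefore makes $H_m$ a $2^{-c}$-code over the unitriangular group over $\mathbb F_2$. By Lemma 3, $\kappa(H_m)$ has a positive lower bound depending only on $c$.

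Let $N\le H_m$ have index at most $2^{m-c}$, and let $E_{ij}$ denote the matrix units. For each $i\le c$, the linear forms $\lambda$ with $\mathrm{Id}+\lambda E_{i,i+1}\in N$ form a space of dimension at least $c$. Choose linearly independent forms $\lambda_1,\dots,\lambda_c$, one from each space. The iterated commutator of the corresponding elements is $\mathrm{Id}+\lambda_1\cdots\lambda_cE_{1,c+1}$, which is not the identity. ∎

### D.2 Codes that can be multiplied

Fix $q=121$. Garcia and Stichtenoth (1995) construct function fields over $\mathbb F_q$ of genus $g\to\infty$ with $(\sqrt q-1+o(1))g=(10+o(1))g$ rational places. Fix one rational place. Let $V_j$ be the space of functions with a pole of order at most $2jg$ there and no other poles. We use three facts.

- $V_1\subseteq V_2\subseteq V_3$ and $V_iV_j\subseteq V_{i+j}$. A product of nonzero functions is nonzero.
- By Riemann–Roch, $\dim V_j=(2j-1)g+1$. With $M=|V_1|$, this gives $|V_2|\le M^3$ and $|V_3|\le M^5$.
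- A nonzero element of $V_3$ has at most $6g$ zeros. For large $g$ there are at least $9g$ other rational places, so it is nonzero at a third or more of them.

### D.3 Proof of Theorem 6, part 2

Fix $r\ge1$. Let $G=V_1^r\times V_1^r\times V_2$, with the product

$$(x,y,z)(x',y',z')=\Big(x+x',\ y+y',\ z+z'+\sum_kx_ky'_k\Big).$$

This group has class $2$ and order $n=M^{2r}|V_2|\le M^{2r+3}$. Evaluation makes it a $\frac13$-code over the Heisenberg group of order $q^{2r+1}$. Hence $\kappa(G)\ge q^{-2r-1}/3$.

For an additive character $\lambda$ of $V_2$, let $R_\lambda$ be the set of $y\in V_1$ such that $\lambda$ is trivial on $yV_1$. This is an $\mathbb F_q$-subspace. For $y\ne0$, the subgroup $yV_1$ has $M$ elements, so $\Pr_\lambda[y\in R_\lambda]=1/M$. The expected number of nonzero elements of $R_\lambda$ is therefore less than $1$. A nonzero subspace has at least two nonzero elements, so at least half of the characters have $R_\lambda=0$.

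For each such $\lambda$, consider the character $(x,0,z)\mapsto\lambda(z)$ of the abelian normal subgroup $\{y=0\}$. Its conjugates are the characters $\lambda(z+\sum_kx_ky_k)$ for $y\in V_1^r$, and these are pairwise distinct. It therefore induces to an irreducible representation of $G$ of dimension $M^r$. Different $\lambda$ give different representations, since $V_2$ acts by $\lambda$. Consequently

$$S(G)\ge\frac{|V_2|}2\cdot\frac{M^{5r/2}}n=\frac{M^{r/2}}2\ge\frac12\,n^{r/(4r+6)}.$$

Choose $r$ with $r/(4r+6)\ge1/4-\varepsilon$, and apply Lemma 2. ∎

## E Proofs for Latin Squares

### E.1 Proof of Theorem 7, part 1

Sample the configuration defining $Q$. Write $a=a_2$, $b=b_2$, $c=a\circ b$ and $c'=a_4\circ b_4$. Let $c''$ be an independent uniform label.

The map $(a_1,a_2,b_1,b_2,a_3)\mapsto(a_3,a_4,b_3,b_4,a_1)$ is a bijection, so each of the eight cells is uniform. Moreover, $c'$ depends bijectively on each of $a$ and $b$ when the other four free variables are fixed. So each of $c,c',c''$ is uniform given $a$, and also given $b$.

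By the definition of the margin,

$$h(\theta)\Big(1-\frac1n+\frac{1-Q}{600}\Big)\le\mathbb E\big[f(a,b)[c]-f(a,b)[c'']\big]+\frac1{600}\mathbb E\big[f(a,b)[c]-f(a,b)[c']\big].$$

We may center each $w$, since this preserves both sides and does not increase the cost. The terms $u^2w$ and $v^2w$ contribute zero. A neuron thus contributes $2(t+\Delta/600)$, where

$$t=\mathbb E\,u(a)v(b)w(c),\qquad\Delta=\mathbb E\,u(a)v(b)\big(w(c)-w(c')\big).$$

By Lemma 1 and trilinearity, it suffices to prove $|\Delta|\le600(1-|t|)$ when $\|u\|=\|v\|=\|w\|=1$. Changing the sign of $w$ if necessary, assume $t\ge0$. Put

$$\epsilon^2=\|u(a)v(b)-w(c)\|^2=2(1-t).$$

Let $\bar u,\bar v,\bar w$ be the signs of $u,v,w$, with values in $\{\pm1\}$. For fixed $a$, the functions $u(a)v(b)$ and $w(a\circ b)$ of $b$ have norms $|u(a)|$ and $1$. The triangle inequality therefore gives $\|u-\bar u\|\le\epsilon$, and likewise $\|v-\bar v\|\le\epsilon$. Hence $\|w(c)-\bar u(a)\bar v(b)\|\le3\epsilon$. It follows that

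$$\|w-\bar w\|\le3\epsilon,\qquad\Pr[\bar w(c)\ne\bar u(a)\bar v(b)]\le9\epsilon^2.$$

Suppose the identity $\bar w=\bar u\bar v$ holds at all eight cells. Then the product of $\bar w$ around each of the two rectangles is $1$. The rectangles share three labels, so $\bar w(c)=\bar w(c')$. Thus $\Pr[\bar w(c)\ne\bar w(c')]\le72\epsilon^2$, and

$$\|w(c)-w(c')\|\le\big(6+\sqrt{288}\big)\epsilon\le23\epsilon.$$

Finally,

$$\Delta=\mathbb E\big[(u(a)v(b)-w(c))(w(c)-w(c'))\big]+\tfrac12\|w(c)-w(c')\|^2.$$

So $|\Delta|\le(23+23^2/2)\epsilon^2\le600(1-t)$. ∎

### E.2 Proof of Theorem 7, part 2

With the spaces of Appendix D.2, let $L=V_1\times V_3$ and

$$(x,s)\circ(y,t)=(x+y,\ s+t+x^2y).$$

This is a Latin square of order $n\le M^6$. It is a $\frac13$-code over the Latin square on $\mathbb F_q^2$ given by the same formula. Hence $\kappa(L)\ge1/(3q^2)$.

In the configuration defining $Q$, let $x_i$ and $y_i$ be the first coordinates of $a_i$ and $b_i$. Put $z=x_3-x_1$. The defining equations give

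$$x_4=x_2+z,\qquad y_3=y_1-z,\qquad y_4=y_2-z.$$

Take the alternating sum of the second coordinates of the labels around each rectangle. For the first it is $(x_1^2-x_2^2)(y_1-y_2)$, and for the second it is $((x_1+z)^2-(x_2+z)^2)(y_1-y_2)$. If all four labels agree, then

$$2z(x_1-x_2)(y_1-y_2)=0.$$

The characteristic is odd, so one of the three factors is zero. Each factor is uniform in $V_1$. Hence $Q(L)\le3/M\le3n^{-1/6}$. ∎

### E.3 Proof of Theorem 8

In this proof, inner products and unit vectors are Euclidean. Let $T(a,b,c)=\mathbf 1[a\circ b=c]$, viewed also as a trilinear form. The hypothesis says that $\|T-f\|_2^2\le(1-\eta)n^2$.

*Step 1: many orthogonal directions correlate with the table.* For $0\le j\le\eta n/2$, we construct unit vectors $x_j$ and orthonormal vectors $y_j$ such that

$$\sum_cT(x_j,y_j,e_c)^2\ge n\Big(\frac\eta{4K}\Big)^2.\tag{5}$$

Take $x_0$ and $y_0$ constant, for which the sum equals $n$.

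For $j\ge1$, let $\Pi$ be the projection onto the orthogonal complement of $y_0,\dots,y_{j-1}$. Let $T_j$ and $f_j$ be obtained from $T$ and $f$ by applying $\Pi$ in the variable $b$. The Latin property gives $\|T(\cdot,y,\cdot)\|_2^2=n$ for every unit vector $y$. So $\|T_j\|_2^2=n^2-jn$, and

$$\langle T_j,f\rangle=\langle T_j,f_j\rangle\ge\tfrac12\big(\|T_j\|_2^2-\|T_j-f_j\|_2^2\big)\ge\tfrac12(\eta n^2-jn)\ge\frac{\eta n^2}4.$$

The projection $\Pi$ kills constants, so $T_j$ sums to zero over $b$. It also sums to zero over $a$, because $\sum_aT(a,b,c)=1$ is constant in $b$. Only the cross terms of the neurons remain:

$$\langle T_j,f\rangle=\sum_i2\,T(u_i,\Pi v_i,w_i).$$

By Lemma 1, $\sum_i2\|u_i\|_2\|\Pi v_i\|_2\|w_i\|_2\le Kn^{3/2}$. Normalizing the vectors of a suitable neuron therefore gives unit vectors $x_j,y_j,w$, with $y_j$ in the range of $\Pi$, such that $T(x_j,y_j,w)\ge\eta\sqrt n/(4K)$. Cauchy–Schwarz gives (5).

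*Step 2: counting configurations.* Define $n^2\times n^2$ matrices by

$$A_{(a,b),(a',b')}=\mathbf 1[a\circ b'=a'\circ b],\qquad B_{(a,a'),(b,b')}=\mathbf 1[a\circ b=a'\circ b'].$$

The matrix $A$ is symmetric. Expanding the traces shows that

$$\operatorname{tr}(A^\top A)^2=n^5C(L),\qquad\operatorname{tr}(B^\top B)^2=n^5Q(L).$$

Grouping terms by their common label gives

$$\langle x_j\otimes y_j,A(x_j\otimes y_j)\rangle=\langle x_j\otimes x_j,B(y_j\otimes y_j)\rangle=\sum_cT(x_j,y_j,e_c)^2.$$

For any real matrix $W$, unit vectors $\psi_j$ and orthonormal vectors $\phi_j$,

$$\sum_j\langle\psi_j,W\phi_j\rangle^4\le\sum_j\langle\phi_j,W^\top W\phi_j\rangle^2\le\operatorname{tr}(W^\top W)^2.$$

Both $\{x_j\otimes y_j\}$ and $\{y_j\otimes y_j\}$ are orthonormal, and each has more than $\eta n/2$ members. By (5), both traces are at least $\frac{\eta n}2\cdot n^4\big(\frac\eta{4K}\big)^8$. Dividing by $n^5$ completes the proof. ∎
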